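# Minimum Size of Nonlinear Lifts and Readouts for Leaky-ReLU Networks Below the Minimum Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep leaky-ReLU network of width $N$ is, up to an arbitrarily small error, a linear lift to $\mathbb R^N$ followed by a diffeomorphism and a linear readout. Li, Duan, Ji and Cai used this description to characterize the minimum width $w_{\min}$ for uniform approximation of maps $[0,1]^n\to\mathbb R^m$. We ask whether the width can be lowered by replacing the two linear maps with small ReLU networks, while the narrow network between them keeps unlimited depth. For $n\le N\le n+\min(n/12,m/7)-2$, we prove that approximating Lipschitz maps within $\varepsilon$ requires $\Omega(\varepsilon^{-n/(7(N-n+2))})$ parameters in the lift or the readout. If the readout has bounded size and $m\le2$ or $m\ge n+2$, then at every width below $w_{\min}$ the lift needs $\Omega(\varepsilon^{-n/2})$ parameters, enough to solve the problem alone. The first proof hides a number from a large finite field in the topology of the target and shows that the readout must contain that number.

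## 1. Introduction

Networks of bounded width and unlimited depth approximate all continuous maps uniformly once the width passes a threshold. Hanin and Sellke [9] showed that width $n+m$ suffices for ReLU networks with $n$ inputs and $m$ outputs. For leaky-ReLU networks, Li, Duan, Ji and Cai [14] proved that the threshold
$$w_{\min}=\max(n,m)+\Delta(n,m)$$
is the least $N$ for which the maps $\beta\circ\Phi\circ\alpha$ are dense. Here $\Phi$ is a diffeomorphism of $\mathbb R^N$, and $\alpha,\beta$ are linear.

The obstruction below this threshold is that $\Phi$ cannot identify points. It is therefore natural to try to improve the theorem by letting $\alpha$ and $\beta$ be small networks, which can identify points. The diffeomorphism would carry the information about the target, and the two ends would only repair the topology. Known width bounds do not exclude this, since they assume linear ends. A direct count of parameters does not exclude it either, since $\Phi$ has arbitrarily many.

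We show that this improvement fails. In a range of widths extending linearly beyond $n$, the ends must grow polynomially in $1/\varepsilon$. For a fixed number of additional dimensions, the exponent is proportional to $n$. Table 1 places the results among the known bounds.

**Table 1.** Uniform approximation of maps $[0,1]^n\to\mathbb R^m$. Sizes refer to 1-Lipschitz targets and error $\varepsilon$.

| References | Ends | Dimensions | Result |
|---|---|---|---|
| [9, 14] | linear | all | $n+1\le w_{\min}\le n+m$ |
| [12, 14] | linear | $n<m\le2n$ | $w_{\min}\ge m+1$ |
| [11, 14] | linear | $m>2n$ | $w_{\min}=m$ |
| [4] | linear | $m\le n$, $n\in\{2,3,4,7,8\}$ | $w_{\min}=n+m$ |
| [22] | one nonlinear | $N\ge n$ | size $O(\varepsilon^{-n/2})$ suffices |
| Theorem 2.2 | both nonlinear | $2\le N-n+2\le\min(n/12,m/7)$ | size $\Omega(\varepsilon^{-n/(7(N-n+2))})$ is necessary |
| Theorem 2.3 | bounded readout | $N<w_{\min}$, with $m\le2$ or $m\ge n+2$ | lift size $\Omega(\varepsilon^{-n/2})$ is necessary |

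### 1.1 Contributions

1. Theorem 2.2 gives a polynomial lower bound on the size of the ends. It places no restriction on their architecture, on the magnitude of any weight, or on the depth of the narrow network.
2. Theorem 2.3 shows that ends of bounded size do not lower $w_{\min}$ by even one neuron when $m\le2$ or $m\ge n+2$. It also gives the optimal exponent for the lift when $N\ge m$.
3. Section 3 introduces a method for size lower bounds in the presence of an arbitrary homeomorphism. It combines counting with an intersection invariant in twisted homology.

### 1.2 Related work

**Width and size bounds.** Hwang [11] also characterized $w_{\min}$ by embeddings and proved $w_{\min}=4$ for $n=m=2$. Chu and Weinkove [4] extended his construction using immersions of projective spaces. These are the closest earlier lower bounds, and our targets share their antipodal symmetry. Kratsios and Bilokopytov [13] study which feature maps and readouts preserve universality, whereas we ask whether they can create it. Yarotsky [22] determined the optimal size $\varepsilon^{-n/2}$ when all parameters are counted. Our counting follows Goldberg and Jerrum [7].

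**Topological tools.** The exceptional local systems of Section 3 come from the theory of Alexander invariants [5, 16]. Our invariant is a homological form of the Evens norm [6], built from the symmetric squaring of [20]. Section 4 uses the deleted product criterion of Repovš and Skopenkov [19], as stated in [1].

### 1.3 Organization

Section 2 states the results. Section 3 develops the method and deduces Theorem 2.2. Section 4 treats bounded readouts according to the output dimension, and Section 5 discusses what remains open. The lemmas are proved in the appendix.

## 2. Main results

Let $\mathcal K=[0,1]^n$, and let $\sigma$ be a leaky-ReLU with a fixed positive slope different from one. We consider approximations
$$f^*\approx\beta\circ\Phi\circ\alpha,\qquad \mathbb R^n\xrightarrow{\ \alpha\ }\mathbb R^N\xrightarrow{\ \Phi\ }\mathbb R^N\xrightarrow{\ \beta\ }\mathbb R^m. \tag{1}$$
The *trunk* $\Phi$ is a $\sigma$-network of width $N$ and any depth. The *lift* $\alpha$ and the *readout* $\beta$ are feedforward networks of any architecture, possibly with skip connections. Their hidden neurons use ReLU or $\sigma$, and their output neurons are affine. The *size* of a network is its number of weights and biases.

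### 2.1 Main theorems

**Definition 2.1.** Let $S_N(\varepsilon)$ be the least $s$ such that every 1-Lipschitz $f^*:\mathcal K\to\mathbb R^m$ has an approximation (1) with uniform error less than $\varepsilon$ in which $\alpha$ and $\beta$ each have size at most $s$.

**Theorem 2.2.** *Let $N\ge n$ and $d=N-n+2$. If $n\ge12d$ and $m\ge7d$, there is $c>0$ such that*
$$S_N(\varepsilon)\ge c\,\varepsilon^{-n/(7d)}\qquad(0<\varepsilon<1).$$

**Theorem 2.3.** *Assume one of the following:*

- *$N<w_{\min}$, and $m\le2$ or $m\ge n+2$;*
- *$N\le n+\lfloor m/2\rfloor$ and $m\le n+1$.*

*For every $s_0$ there is $c>0$ with the following property. For each $0<\varepsilon<1$ there is a 1-Lipschitz $f^*$ such that every approximation (1) with error less than $\varepsilon$ and $\operatorname{size}(\beta)\le s_0$ satisfies*
$$\operatorname{size}(\alpha)\ge c\,\varepsilon^{-n/2}.$$

Three comparisons show how tight these statements are. First, one ReLU network of size $O(\varepsilon^{-n/2})$ approximates any 1-Lipschitz map [22]. It can serve as the readout if $N\ge n$, and as the lift if $N\ge m$. Thus Theorem 2.3 is sharp for $N\ge m$.

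Second, for fixed $N-n$, Theorem 2.2 determines the exponent up to a factor independent of $n$. For example, take $n=m\ge36$ and $N=n+1$, the width proposed and later withdrawn in [14]. Then
$$c\,\varepsilon^{-n/21}\le S_{n+1}(\varepsilon)\le C\,\varepsilon^{-n/2}.$$

Third, $S_N$ is bounded for $N\ge w_{\min}$, since linear ends then suffice. So for $m\le2$ or $m\ge n+2$, it is bounded exactly when $N\ge w_{\min}$. As $w_{\min}\le n+m$, the range of $N-n$ in Theorem 2.2 also has the right order when $m\le n$.

### 2.2 Proof ideas

A small perturbation makes all weight matrices of $\Phi$ invertible and preserves a strict error bound. We therefore assume throughout that $\Phi$ is continuous and injective, and we use nothing else about it. Both proofs then have two parts.

1. **The lift.** We place copies of a hard target at random among patches of noise. A small lift cannot memorize their positions, so it is almost injective on some copy.
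2. **The readout.** We show that a small readout cannot recover the hard target from any almost injective map into $\mathbb R^N$.

For Theorem 2.3, the second part rests on the fact that a bounded readout is a trivial bundle over some small cube. This is insufficient for Theorem 2.2, because a readout of size $s$ can have exponentially many linear pieces. The next section supplies a stronger obstruction.

## 3. Eigenvalue-screening-intersection approach

Fix $n,m,N,d$ as in Theorem 2.2, and put $k=d-1=N-n+1$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\mathbb F$ be the algebraic closure of $\mathbb F_2$.

Given a closed connected manifold $\tilde B$ with a free involution $\tau$, define
$$\tilde Y=\tilde B\times\mathbb T^d\times\mathbb T^d,\qquad \tau(b,\theta,\theta')=(\tau b,\theta',\theta),\qquad Y=\tilde Y/\tau. \tag{2}$$
Write $\lambda$ for the line bundle of this double cover, and also for its class in $H^1(Y;\mathbb F_2)$.

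The map $\theta-\theta':\tilde Y\to\mathbb T^d$ defines a $\mathbb Z^d$-cover $\hat Y\to\tilde Y$. The $\mathbb F$-spans of its fibres form a local system $\mathcal L$ with fibre $\mathbb F[t_1^{\pm1},\dots,t_d^{\pm1}]$. Substituting $t=\zeta\in(\mathbb F^\times)^d$ gives a rank-one system $L_\zeta$, with $\tau^*L_\zeta\cong L_\zeta^{-1}$. For a map $g:A\to Y$, let $\tilde A$ be the induced double cover, and pull both systems back to it.

We call $\zeta$ an *eigenvalue* of $g$ if
$$H_*(\tilde A;\mathcal L)\longrightarrow H_*(\tilde A;L_\zeta)$$
is not surjective. A map $h:X\to Y$ from a closed manifold is *$\zeta$-essential* if some homogeneous class $\chi\in H^*(\tilde X;L_\zeta)$ satisfies
$$\int_{\tilde X}\chi\cup\tau^*\chi\cup\tilde h^*[\mathrm{pt}]\ne0. \tag{3}$$

The approach has three steps.

1. **(Eigenvalue)** Find $\zeta$ that is an eigenvalue of no small readout, and build a $\zeta$-essential target.
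2. **(Screening)** Force the lift to be almost injective on one copy of that target.
3. **(Intersection)** Show that $\zeta$ must then be an eigenvalue of the readout.

### 3.1 Theory of the approach

The first lemma realizes exponentially many values of $\zeta$ in a cube of polynomial size.

**Lemma 3.1.** *There are a choice of $\tilde B$ with $\lambda^k\ne0$ on $Y$ and a smooth embedding $Y\subset\mathbb R^m$ with the following property. For every $r\ge1$ and $\zeta\in(\mathbb F_{2^r}^\times)^d$, there are*

- *a cube $Q\subset\mathbb R^n$ of integer side at most $Cr^{3d/n}$,*
- *a closed smooth two-sided hypersurface $X\subset Q$, and*
- *a $C$-Lipschitz map $h:Q\to\mathbb R^m$ bounded by $C$,*

*such that $h(X)\subset Y$ and $h|_X$ is $\zeta$-essential.*

Fix this $Y$. Choose a compact neighborhood $Y^+$ of $Y$ made of cubes of a fine grid, on which the nearest-point retraction $\pi:Y^+\to Y$ is defined. An *eigenvalue of a readout* $\beta$ is an eigenvalue of
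$$\pi\beta:A_{\beta,R}\to Y,\qquad A_{\beta,R}=\beta^{-1}(Y^+)\cap[-R,R]^N,$$
for some $R>0$.

**Lemma 3.2.** *For every $s\ge1$ there are $r\le Cs^2$ and $\zeta\in(\mathbb F_{2^r}^\times)^d$ such that $\zeta$ is an eigenvalue of no readout of size at most $s$.*

These two lemmas give Step 1. For Step 2, call a continuous map $e$ a *$\rho$-map* if $e(x)=e(y)$ implies $|x-y|\le\rho$. The next lemma holds in all dimensions.

**Lemma 3.3.** *Fix $C_0\ge1$ and $\rho>0$. Let $s\ge1$, let $R\le C_0s$ be a positive integer, and let $h:[0,R]^n\to\mathbb R^m$ be $C_0$-Lipschitz and bounded by $C_0$. There is a $C$-Lipschitz map $f$ on a cube of side at most $Cs^{2/n}R$ with the following property.*

*If $\alpha$ has size at most $s$ and $\|G\circ\alpha-f\|<1/2$ for some map $G$, then there is a translate of $[0,R]^n$ on which $f$ is the translate of $h$ and $\alpha$ is a $\rho$-map. The constant $C$ is independent of $s$, $R$ and $h$.*

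**Lemma 3.4.** *There are $\delta\in(0,1/2)$ and $\rho>0$, independent of $r$ and $\zeta$, with the following property. Let $h$ be given by Lemma 3.1. If $\|\beta\circ e-h\|<\delta$ for a readout $\beta$ and a $\rho$-map $e:Q\to\mathbb R^N$, then $\zeta$ is an eigenvalue of $\beta$.*

To prove Lemma 3.4, we push the cycle dual to $\chi$ into the domain of the readout and intersect it with its image under $\tau$. The result is a nonzero class in $Y$ of dimension $\dim Y-k$. If $\zeta$ were not an eigenvalue, this class would come from covering spaces of $Y$ with no homology above dimension $\dim Y-d$. This is impossible because $d>k$.

### 3.2 Proof of Theorem 2.2

Given $s$, choose $\zeta$ by Lemma 3.2 and $h$ by Lemma 3.1. The side of $Q$ is at most $Cs^{6d/n}\le Cs$. Apply Lemma 3.3 with the $\rho$ of Lemma 3.4. This gives a $C$-Lipschitz map $f$ on a cube $[0,L]^n$, where
$$L\le Cs^{(6d+2)/n}\le Cs^{7d/n}.$$

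Suppose that $\|\beta\circ\Phi\circ\alpha-f\|<\delta$ with both ends of size at most $s$. On the copy of $Q$ supplied by Lemma 3.3, the map $\Phi\circ\alpha$ is a $\rho$-map. Lemma 3.4 makes $\zeta$ an eigenvalue of $\beta$, a contradiction.

The map $f^*(x)=f(Lx)/(CL)$ is 1-Lipschitz on $\mathcal K$, and rescaling inputs and outputs does not change sizes. Hence $S_N(\varepsilon)>s$ whenever $\varepsilon\le c\,s^{-7d/n}$. ∎

## 4. Effect of the output dimension

For bounded readouts we can follow the obstruction up to $w_{\min}$. For $f:\mathcal K\to\mathbb R^m$ and $\eta>0$, put
$$D_\eta=\{(x,y)\in\mathcal K^2:|f(x)-f(y)|\ge\eta\}.$$
We use the following extension property of the width $N$.

**(E)** We have $N\ge m$. Moreover, for every Lipschitz $f$ and every $\eta>0$, the map
$$D_\eta\to\mathbb R^m\setminus\{0\}\subset\mathbb R^N\setminus\{0\},\qquad(x,y)\mapsto f(x)-f(y),$$
extends, after an odd homotopy in $\mathbb R^N\setminus\{0\}$, to an odd map $\{x\ne y\}\to\mathbb R^N\setminus\{0\}$.

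**Lemma 4.1.** *Suppose that (E) fails. For every $s_0$ there are a Lipschitz map $h:\mathcal K\to\mathbb R^m$ and $\delta,\rho>0$ such that $\|\beta\circ e-h\|\ge\delta$ for every readout $\beta$ of size at most $s_0$ and every $\rho$-map $e:\mathcal K\to\mathbb R^N$.*

It remains to decide when (E) can hold.

### 4.1 The dimensions $m\le2n$

A target that robustly identifies the antipodal points of a sphere gives the following bound.

**Lemma 4.2.** *If $m\le2n$ and (E) holds, then $N\ge n+\lfloor m/2\rfloor+1$.*

For $m\le2$, the right side equals $n+m$, which is at least $w_{\min}$.

### 4.2 The case $m\ge n+2$

For $n+2\le m\le2n$, Lemma 4.2 forces $2N\ge3(n+1)$. In this range (E) is also sufficient for approximation by embeddings, so the nonlinear readout can be removed.

**Lemma 4.3.** *If $m\ge n+2$ and (E) holds, then $N\ge w_{\min}$.*

This argument does not require the value of $\Delta(n,m)$. Together with Lemma 3.3, these three lemmas prove Theorem 2.3 (Appendix B.9).

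## 5. Discussion

**Other trunks and activations.** Both lower bounds hold for every trunk that is a locally uniform limit of continuous injections of $\mathbb R^N$. This includes neural ODE flows, invertible residual networks, and width-$N$ networks with any continuous monotone activation. Some restriction on the activation of the ends is necessary, since specially designed activations give universal networks of fixed size [15].

**$L^p$ and uniform error.** In $L^p$ with $p<\infty$, linear ends suffice at width $\max(n,m,2)$ [3]. At that width and above, the cost found here is entirely due to the uniform norm.

**Open ranges.** We do not know the true exponent in Theorem 2.2, or whether it must decrease with $N-n$. The constants 12 and 7 have not been optimized. For $3\le m\le n+1$, Theorem 2.3 leaves open any widths strictly between $n+\lfloor m/2\rfloor$ and $w_{\min}$.

## References

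1. P. M. Akhmetiev and S. A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520.
2. A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*. Cambridge University Press, 1999.
3. Y. Cai. Achieve the minimum width of neural networks for universal approximation. ICLR, 2023.
4. B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
5. W. Dwyer and D. Fried. Homology of free abelian covers, I. *Bull. London Math. Soc.* 19, 1987.
6. L. Evens. A generalization of the transfer map in the cohomology of groups. *Trans. Amer. Math. Soc.* 108, 1963.
7. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
8. A. Haefliger. Plongements différentiables de variétés dans variétés. *Comment. Math. Helv.* 36, 1961.
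9. B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
10. M. Hirsch. Smooth regular neighborhoods. *Ann. of Math.* 76, 1962.
11. G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.
12. N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR, 2024.
13. A. Kratsios and E. Bilokopytov. Non-Euclidean universal approximation. arXiv:2006.02341.
14. L. Li, Y. Duan, G. Ji and Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. ICML, 2023; corrected version, arXiv:2305.18460.
15. V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
16. J. Milnor. Infinite cyclic coverings. In *Conference on the Topology of Manifolds*, 1968.
17. R. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.
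18. R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.
19. D. Repovš and A. Skopenkov. A deleted product criterion for approximability of maps by embeddings. *Topology Appl.* 87, 1998.
20. T. Schick, R. Simon, S. Spież and H. Toruńczyk. A parametrized version of the Borsuk–Ulam theorem. *Bull. London Math. Soc.* 43, 2011.
21. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
22. D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

## Appendix A. Notations

**Norms and constants.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the uniform norm. Constants $c,C$ may change between lines. They may depend on the dimensions and other fixed data, but never on $s,r,\zeta$ or $\varepsilon$.

**Odd maps.** A map $\varphi$ of pairs is odd if $\varphi(y,x)=-\varphi(x,y)$. An odd homotopy is a homotopy through odd maps.

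**Homology.** All coefficients have characteristic two, so orientations play no role. The class $[\mathrm{pt}]$ is the Poincaré dual of a point, and $\int$ denotes evaluation on the fundamental class. A map to $\mathbb T$ also denotes its class in $H^1(\,\cdot\,;\mathbb F_2)$.

## Appendix B. Proofs

### B.1 Counting linear arrangements

The *type* of a list of affine functions $\ell_1,\dots,\ell_H$ on $\mathbb R^D$ is the set of sign vectors $(\operatorname{sign}\ell_i(x))_i$ attained as $x$ varies.

**Lemma B.1.** *If the coefficients of the $\ell_i$ are polynomials of degree at most $s$ in at most $s+1$ parameters, then at most $(2Hs)^{Cs}$ types occur, where $C$ depends only on $D$.*

*Proof.* Adjoin the constant function 1. The type is determined by the signs of the minors of the coefficient matrix [2, Chapter 3]. There are at most $(2H)^C$ minors, each of degree at most $(D+1)s$. Finally, $M$ polynomials of degree at most $q$ in $v$ variables have at most $(CMq)^v$ sign patterns [18, 21]. ∎

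There are at most $2^{Cs^2}$ architectures of size at most $s$. Fix one. For each of its at most $2^s$ activation patterns, all preactivations and outputs become affine functions of the input. We call them the *candidate* preactivations and outputs. Their coefficients have degree at most $s$ in the parameters. At any input, the signs of the candidate preactivations determine the actual pattern, one neuron at a time.

### B.2 Proof of Lemma 3.1

**Step 1: a complex that evaluates a polynomial.** Let $z\in\mathbb F_{2^r}^\times$ have minimal polynomial
$$\phi(t)=t^l+c_1t^{l-1}+\dots+c_l\in\mathbb F_2[t].$$
Then $l\le r$ and $\phi'(z)\ne0$.

Form a 2-complex $W$ with vertices $0,\dots,l$, loops $x_i,y_i$ at vertex $i$, and edges $u_i,v_i$ from $i$ to $i-1$. Its 2-cells impose the relations
$$x_i=u_ix_{i-1}u_i^{-1},\qquad y_i=v_iy_{i-1}v_i^{-1}x_i^{c_i}\quad(1\le i\le l),\qquad y_0=x_0,\qquad y_l=1.$$
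Let $\theta:W\to\mathbb T$ wind each $v_i$ once and vanish on the other edges. It extends over the 2-cells because every relation has total winding zero.

For a unit $t$ in a commutative $\mathbb F$-algebra, let $L_t$ have monodromy $t^{\theta(\gamma)}$ along a path $\gamma$. Its 1-cocycles satisfy $b(\gamma\gamma')=b(\gamma)+t^{\theta(\gamma)}b(\gamma')$. The relations become
$$b(x_i)=b(x_0)=b(y_0),\qquad b(y_i)=t\,b(y_{i-1})+c_i\,b(x_0),\qquad b(y_l)=0.$$
By Horner's rule, a cocycle for which $b(x_0)$ is a unit exists exactly when $\phi(t)=0$.

Choose a cocycle $b$ for $t=z$ with $b(x_0)=1$. It does not lift to $t=z(1+\epsilon)$ over $\mathbb F[\epsilon]/(\epsilon^2)$, since there $\phi(t)=z\phi'(z)\epsilon\ne0$. Coboundaries lift, so its class does not lift either. The connecting homomorphism of
$$0\to L_z\to L_{z(1+\epsilon)}\to L_z\to0$$
is the cup product with $\theta$. Hence $\theta\cup b\ne0$ in $H^2(W;L_z)$.

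**Step 2: a hypersurface with bounded geometry.** Fix $\nu\ge5$. Cutting $W$ along the figure eights $x_i\vee y_i$ gives $l+2$ blocks of four kinds. Add collars at the cuts. Choose a path of $l+2$ distinct unit lattice cubes in $\mathbb R^\nu$, with consecutive cubes sharing a facet, inside a cube of side $Cr^{1/\nu}$.

In the interior of each facet, fix a figure eight and a smooth regular neighborhood of it, invariantly under lattice translations. Since $\nu\ge5$, general position embeds each block in its cube, meeting the boundary only in the prescribed figure eights. Choose a smooth regular neighborhood of the block [10], a two-sided collar of its boundary, and a smooth representative of $\theta$. Take all of these to be the same products on both sides of each shared facet, with $\theta=0$ there. Make the choices once for each kind of block and each position of its facets.

The pieces form a compact manifold $Z\simeq W$ with boundary $M$, and an embedded collar $M\times[-2,2]\subset\mathbb R^\nu$. The map $(x,u)\mapsto(\theta(x),u)$ is bounded, and only finitely many configurations occur in adjacent cubes. It is therefore $C$-Lipschitz for the Euclidean metric on the collar.

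Lefschetz duality gives $H^2(Z,M;L_z)\cong H_{\nu-2}(W;L_z)=0$. Thus $\theta\cup b$ remains nonzero on $M$. Poincaré duality supplies $b'\in H^{\nu-3}(M;L_z^{-1})$ with
$$\int_M b\cup b'\cup\theta\ne0.$$

**Step 3: products.** Put $a=\lfloor n/2\rfloor-k$ and $\nu_0=\lfloor a/d\rfloor$. Since $n\ge12d$,
$$\nu_0\ge5,\qquad \nu_0\ge\frac n{2d}-2\ge\frac n{3d}.$$
Write $a=\nu_1+\dots+\nu_d$ with every $\nu_i\ge\nu_0$. Apply Steps 1 and 2 to $\zeta_i$ in dimension $\nu_i$, and take products.

Reusing the letters, we obtain a closed manifold $M$, an embedding of $M\times[-2,2]^d$ in a ball of radius $Cr^{3d/n}$ about $0\in\mathbb R^a$, and a map $\theta:M\to\mathbb T^d$. The product classes $b,b'$ have monodromies $\zeta^\theta,\zeta^{-\theta}$ and satisfy
$$\kappa:=\int_M b\cup b'\cup\theta^*[\mathrm{pt}]\ne0.$$

**Step 4: the symmetric target.** We use a general-position fact. If $D\ge j+2k$ and $j\ge1$, then $\mathbb{RP}^k$ embeds in $\mathbb R^D$, and its normal bundle contains any given bundle of rank $j$. Indeed, the noninjective linear maps $\mathbb R^j\to\mathbb R^{D-k}$ have codimension greater than $k$.

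Let $E_a$ be the bundle $(S^k\times\mathbb R^a\times\mathbb R^a)/\tau$ over $\mathbb{RP}^k$, where $\tau(v,x,x')=(-v,x',x)$. The normal bundle of $\mathbb{RP}^k\subset\mathbb R^n$ splits as $V\oplus E_a$, where $V$ has rank $k$ or $k+1$. Define
$$\tilde B=\{(v,w,u,u'):\ v\in S^k,\ w\in V_{[v]},\ u,u'\in\mathbb R^d,\ |w|^2+|u|^2+|u'|^2=1\},$$
with $\tau(v,w,u,u')=(-v,w,u',u)$. The projection $Y\to\mathbb{RP}^k$ has a section, given by $w=0$, constant $u=u'$, and $\theta=\theta'=0$. Hence $\lambda^k\ne0$.

Using $u,u'$ as collar coordinates realizes
$$X=(\tilde B\times M\times M)/\tau$$
as a two-sided hypersurface in $V\oplus E_a$, where $\tau$ also exchanges the copies of $M$. Dilating a fixed tubular neighborhood of $\mathbb{RP}^k$ by $Cr^{3d/n}$ places $X$ in a cube $Q$ of the required size.

Replacing each factor of $M$ by a circle in the plane realizes $Y$ in $V\oplus E_{2d}$. This bundle has rank at most $5d$, and $m\ge7d\ge5d+2k$. So $Y$ embeds in $\mathbb R^m$, independently of $\zeta$.

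Let $h:X\to Y$ be induced by $\mathrm{id}\times\theta\times\theta$. It is $C$-Lipschitz by Step 2, because the dilation preserves fibre distances up to a fixed factor and enlarges base distances. Extend it coordinatewise to a bounded $C$-Lipschitz map on $Q$. For $\chi=1\times b\times b'$ we have $\tau^*\chi=1\times b'\times b$. The integral (3) is therefore $\kappa^2\ne0$. ∎

### B.3 Proof of Lemma 3.2

Fix an architecture, and treat $R$ as one more parameter. Consider the following $2^{O(s)}$ affine functions on $\mathbb R^N$:

- the candidate preactivations;
- the candidate output coordinates minus each of the finitely many grid levels of $Y^+$;
- the functions $x_i\pm R$.

They cut $[-R,R]^N$ into a polytopal complex with $2^{O(s)}$ cells. The readout is affine on each cell, and $A=A_{\beta,R}$ is a subcomplex.

Assign to each cell of $A$ the smallest grid cell containing its image. This order-preserving assignment gives a simplicial map between the barycentric subdivisions of $A$ and $Y^+$. It is homotopic to $\beta$ by straight segments. Both the complex and the simplicial map are determined by the type of the list. By Lemma B.1, there are at most $2^{Cs^2}$ possibilities, including the choice of architecture.

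For each possibility, the chain complex $C_*(\tilde A;\mathcal L)$ has $2^{O(s)}$ generators. The nonzero entries of its boundary matrices are monomials from a fixed finite set, determined by the edges of the subdivided double cover of $Y^+$.

For each boundary matrix, choose a nonzero minor of maximal order, taking 1 for a zero matrix. If this minor does not vanish at $\zeta$, Cramer's rule shows that the kernel at $\zeta$ is spanned by specializations of kernel vectors over $\mathbb F[t^{\pm1}]$. So every eigenvalue is a zero of one of the chosen minors.

Multiply all these minors, over all possibilities, and clear denominators. The result is a nonzero polynomial of degree at most $2^{Cs^2}$. Choose $r=O(s^2)$ so that $2^r-1$ exceeds this degree. Then the polynomial does not vanish identically on $(\mathbb F_{2^r}^\times)^d$. ∎

### B.4 Proof of Lemma 3.3

Place $J=\lceil C_1s^2\rceil$ integer translates of $[0,R]^n$, called *sites*, at mutual distance at least one in a cube of side $O(J^{1/n}R)$. Subdivide them by a fixed grid of mesh at most $\rho/(2\sqrt n)$.

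Say that $\alpha$ *folds* a site if two disjoint closed grid cubes in it have intersecting images. If $\alpha$ does not fold a site, it is a $\rho$-map there.

The *record* of $\alpha$ is the set of all such pairs of cubes. It is determined by the type of a list of affine functions of $(x,y)\in\mathbb R^{2n}$. The list consists of the candidate preactivations at $x$ and at $y$, the differences of candidate outputs, and the equations of the grid hyperplanes. It has at most $2^{Cs}+CJR$ members. By Lemma B.1, the number of records is at most
$$\exp(Cs^2+Cs\log C_1),$$
with $C$ independent of $C_1\ge2$.

Define $f$ independently on each site. With probability $1/2$, use the translate of $h$. Otherwise assign $0$ or the first basis vector to each grid vertex, independently and with equal probabilities, and interpolate multilinearly. The result is uniformly bounded and Lipschitz on the union of the sites, so it has a $C$-Lipschitz extension to the whole cube.

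Fix a record, and select one of its pairs in each folded site. Call a site a *witness* in either of two cases:

1. It is not folded, and it carries $h$.
2. It is folded, and $f$ equals $0$ on one selected cube and the first basis vector on the other.

Each site is independently a witness with probability at least $p_0=\frac12\,4^{-2^n}$. The probability that there is no witness is at most $e^{-p_0J}$. For large $C_1$, a union bound gives one $f$ for which every record has a witness.

If $\|G\circ\alpha-f\|<1/2$, then $\alpha(x)=\alpha(y)$ implies $|f(x)-f(y)|<1$. This excludes the second case, so the record of $\alpha$ has a witness of the first kind. ∎

### B.5 Proof of Lemma 3.4

**Step 1: an intersection invariant.** Fix $\eta_0>0$ below the injectivity radius of $Y$. Let $A$ be a compact polyhedron with maps $g:A\to Y$ and $e:A\to\mathbb R^N$. Call $(g,e)$ *admissible* if
$$e(x)=e(y)\quad\Longrightarrow\quad\operatorname{dist}(g(x),g(y))<\eta_0.$$

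Let $P$ be the space of unordered pairs $\{\tilde x,\tilde y\}$ in $\tilde A$ with $\operatorname{dist}(\tilde g\tilde y,\tau\tilde g\tilde x)<\eta_0$. The two points of such a pair are distinct. The geodesic midpoint of $g(x)$ and $g(y)$ defines $\mu:P\to Y$, and the double cover of $P$ by ordered pairs is $\mu^*\tilde Y$.

The difference $e(x)-e(y)$ is a section of $(\mu^*\lambda)^{\oplus N}$. Admissibility makes its zero set compact. For any compact $Z\subset P$ containing that set, the section has a relative Euler class
$$\operatorname{Eu}(e)\in H^N(P,P\setminus Z;\mathbb F_2).$$

Let $\mathcal M$ be a local system of $\mathbb F$-vector spaces on $\tilde Y$. Define a system $\mathcal M^\otimes$ on $Y$ with fibre $\mathcal M_{\tilde y}\otimes_{\mathbb F}\mathcal M_{\tau\tilde y}$. Every $\xi\in H_p(\tilde A;\mathcal M)$ has a symmetric square
$$\xi^{(2)}\in H_{2p}(P,P\setminus Z;\mu^*\mathcal M^\otimes),$$
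defined as follows.

Use singular simplices so small that a product of two simplices meeting $Z$ lies in $P$, and the product of a simplex with itself misses $Z$. In the tensor square of this chain complex, divide out the terms whose products miss $Z$. Exchanging factors acts freely on the quotient, so its invariants are identified with its coinvariants. The tensor square of a cycle is invariant, and the Eilenberg–Zilber shuffle map takes the corresponding coinvariant cycle to $\xi^{(2)}$. In other words, each unordered pair of simplices is counted once.

If $\gamma$ is a multiple of one small simplex, replacing the cycle $\xi$ by $\xi+\partial\gamma$ changes its square by
$$\partial(\gamma\otimes\xi+\xi\otimes\gamma)+\partial\gamma\otimes\partial\gamma.$$
The last term vanishes in the quotient. Hence $\xi^{(2)}$ depends only on the homology class. Its transfer to ordered pairs is $\xi\times\xi$.

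Set
$$I(g,e,\xi)=\mu_*\big(\operatorname{Eu}(e)\cap\xi^{(2)}\big)\in H_{2p-N}(Y;\mathcal M^\otimes).$$
This is independent of $Z$ and natural under homomorphisms of $\mathcal M$. For $\varphi:A'\to A$, the construction also gives
$$I(g\varphi,e\varphi,\xi)=I(g,e,\varphi_*\xi). \tag{4}$$

**Step 2: vanishing for $\mathcal L$.** Write $\hat Y=\tilde B\times\mathbb T^d\times\mathbb R^d$, with coordinates $(b,\theta,w)$ and $\theta'=\theta-w$. The lifts of $\tau$ are the free involutions
$$\tau_j(b,\theta,w)=(\tau b,\ \theta-w,\ j-w),\qquad j\in\mathbb Z^d.$$
A fibre of $\mathcal L^\otimes$ has as a basis the unordered pairs $\{\hat y,\tau_j\hat y\}$ over the given point. Therefore
$$H_*(Y;\mathcal L^\otimes)=\bigoplus_jH_*(\hat Y/\tau_j;\mathbb F).$$

In the coordinates $w^*=w-j/2$ and $\theta^*=\theta-w^*/2$, the involution becomes $(b,\theta^*,w^*)\mapsto(\tau b,\theta^*-j/2,-w^*)$. So $\hat Y/\tau_j$ is a vector bundle over a closed manifold of dimension $\dim Y-d$. Since $d>k$,
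$$H_{\dim Y-k}(Y;\mathcal L^\otimes)=0. \tag{5}$$

**Step 3: nonvanishing for the inclusion.** Let $\xi\in H_p(\tilde X;L_\zeta)$ be dual to $\chi$. Degrees in (3) give $2p-(n-1)=\dim Y$, so $2p-N=\dim Y-k$. The rank-one system $L_\zeta^\otimes$ is trivial on $\tilde Y$. It is then trivial on $Y$, because $\mathbb F^\times$ has no element of order two.

Let $e_0:Q\subset\mathbb R^n\subset\mathbb R^N$ be the inclusion, and restrict $h,e_0$ to $X$. The zero set in $P$ consists of the pairs $\{\tilde x,\tau\tilde x\}$. It is a copy of $X$ with normal bundle $TX\otimes\lambda$. Let $U$ be its Thom class.

The derivative of the section includes $TX\otimes\lambda$ in $\lambda^{\oplus N}$. Its cokernel is $\lambda^{\oplus k}$, since $X$ has trivial normal bundle of rank $k$ in $\mathbb R^N$. Consequently
$$\operatorname{Eu}(e_0)=U\cup\mu^*\lambda^k.$$

By Poincaré duality, choose $\omega\in H^{\dim Y-k}(Y;\mathbb F_2)$ with $\lambda^k\cup\omega=[\mathrm{pt}]$. This point class is the transfer of the point class of $\tilde Y$. Passing to ordered pairs gives
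$$\langle\omega,I(h,e_0,\xi)\rangle=\langle\tilde U\cup\tilde\mu^*[\mathrm{pt}],\ \xi\times\xi\rangle=\int_{\tilde X}\chi\cup\tau^*\chi\cup\tilde h^*[\mathrm{pt}]\ne0. \tag{6}$$
Here $\tilde U$ is dual to the graph of $\tau$ in $\tilde X\times\tilde X$.

**Step 4: replacing the inclusion by a $\rho$-map.** Choose $\rho<1/2$ so that points of $X$ at distance at most $\rho$ have $h$-images at distance less than $\eta_0$ in $Y$. This choice is uniform because $h$ is $C$-Lipschitz. For a $\rho$-map $e$, both $(h,e)$ and $(h,e_0)$ are admissible. For both, take $Z$ to consist of the pairs in $P$ with $|x-y|\le\rho$.

Since $e$ and $e_0$ are defined on all of $Q$, both Euler classes are pulled back from the Borel cohomology group
$$H^N_{\mathbb Z/2}\big(Q^2,\{|x-y|>\rho\};\mathbb F_2\big)\cong H^N(\mathbb{RP}^\infty,\mathbb{RP}^{n-1};\mathbb F_2).$$
This group injects into $H^N(\mathbb{RP}^\infty;\mathbb F_2)$. There both classes become the Euler class of $N$ copies of the tautological line bundle. They are therefore equal, and (6) gives $I(h,e,\xi)\ne0$.

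**Step 5: conclusion.** Suppose that $\|\beta e-h\|<\delta$. If $\delta$ is small in terms of $Y$ and $Y^+$, then $e(X)\subset A=A_{\beta,R}$ for large $R$, and the homotopy
$$g_t=\pi\big((1-t)h+t\beta e\big)$$
is defined on $X$. The pair $(g_t,e)$ is admissible on $X\times[0,1]$, since $e(x)=e(y)$ implies $|h(x)-h(y)|<2\delta$.

Let $\iota:A\to\mathbb R^N$ be the inclusion. Applying (4) to the two ends of the homotopy, and then to $e:X\to A$, gives
$$I(\pi\beta,\iota,e_*\xi)=I(h,e,\xi)\ne0.$$
If $\zeta$ were not an eigenvalue, $e_*\xi$ would come from $H_p(\tilde A;\mathcal L)$. The left side would then come from the zero group (5), a contradiction. ∎

### B.6 Proof of Lemma 4.1

Choose $f,\eta$ violating (E). If $N<m$, take any Lipschitz $f$.

On any box $[-R,R]^N$, a readout of size at most $s_0$ is affine on the cells of a polytopal complex with at most $H=H(s_0)$ cells. Those images of cells that have dimension less than $m$ lie in at most $H$ hyperplanes. Divide $[0,1]^m$ into $T^m$ equal closed cubes. A hyperplane meets $O(T^{m-1})$ of them. Thus, for $T$ large in terms of $s_0$, some cube $O$ misses all these images.

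Choose $T^m$ disjoint subcubes of $\mathcal K$, one for each target cube. On each, let $h$ be a rescaled and translated copy of $f$ with image in the interior of its target cube. Extend $h$ to a Lipschitz map.

Suppose that $\|\beta e-h\|<\delta$, with $\delta,\rho$ sufficiently small. Take a box containing $e(\mathcal K)$, choose $O$ as above, and restrict to its subcube. After undoing the rescalings, $g=\beta e$ maps $\mathcal K$ into $O$ and satisfies $\|g-f\|<\eta/2$. Also, $e$ is a $\rho'$-map for some $\rho'<1/2$ with $D_\eta\subset\{|x-y|>\rho'\}$. If $N<m$, this is already impossible, because $O$ misses the image of the box.

Otherwise, consider a cell whose image meets $O$. The boundary of its image misses $O$, so the interior of the image contains $O$. The fibres over points $z\in O$ therefore have the same face structure. Their vertices lie in $m$-dimensional cells and depend affinely on $z$. Barycentric subdivision gives a trivialization
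$$\beta^{-1}(O)\cap[-R,R]^N\cong O\times F$$
in which every vertex of the polyhedron $F$ gives an affine section.

Write $e=(g,e_F)$. Since $\mathcal K$ is contractible, we can deform $e_F$ to a vertex of $F$ while keeping $g$ fixed. For $(x,y)\in D_\eta$, the images of $x$ and $y$ stay distinct because $g(x)\ne g(y)$. Thus on $D_\eta$ there are odd nonvanishing homotopies
$$e(x)-e(y)\ \simeq\ \Lambda\big(g(x)-g(y)\big)\ \simeq\ \Lambda\big(f(x)-f(y)\big),$$
where $\Lambda:\mathbb R^m\to\mathbb R^N$ is a linear injection. After a linear automorphism of $\mathbb R^N$, it is the standard inclusion.

The left side is nonzero on $\{|x-y|>\rho'\}$, whose inclusion in $\{x\ne y\}$ is an equivariant homotopy equivalence. This gives the extension in (E), contrary to the choice of $f,\eta$. ∎

### B.7 Proof of Lemma 4.2

Put $j=n-\lceil m/2\rceil$, so that $0\le j\le n-1$. Rescale $\mathcal K$ to contain a neighborhood of the unit sphere $S^j\subset\mathbb R^{j+1}\subset\mathbb R^n$. For $x=(v,u)\in\mathbb R^{j+1}\times\mathbb R^{n-j-1}$, define
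$$f(v,u)=q(v)+\big(A_0+A(v)\big)\begin{pmatrix}|v|^2-1\\u\end{pmatrix}.$$
Here $q$ is an $\mathbb R^m$-valued quadratic form, $A_0$ is an $m\times(n-j)$ matrix, and $A(v)$ is such a matrix depending linearly on $v$.

The map $f$ identifies antipodal points of $S^j$. At such a pair, the derivative of $f(x)-f(y)$ has the same image as the $m\times(2n-j)$ matrix
$$\big[\,dq_v|_{T_vS^j}\ \ A_0\ \ A(v)\,\big].$$
For each $v$, this matrix is a surjective linear function of the coefficients. Matrices of rank less than $m$ have codimension $2n-j-m+1>j$. Generic coefficients therefore give rank $m$ for all $v\in S^j$.

An equivariant tubular neighborhood of the zero set now gives, for some $\eta>0$, a map
$$S^j\times D^m\to\{x\ne y\},\qquad(v,w)\mapsto(x,y),\qquad f(x)-f(y)=\eta w,$$
where $D^m$ is the unit disc and negating $(v,w)$ exchanges $x$ and $y$.

By (E), there is an odd map $S^j\times D^m\to S^{N-1}$ whose boundary restriction is homotopic, through odd maps, to $(v,w)\mapsto w$. It therefore extends to an odd map on
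$$S^{j+m}=(S^j\times D^m)\cup(D^{j+1}\times S^{m-1}).$$
The Borsuk–Ulam theorem gives $N\ge j+m+1=n+\lfloor m/2\rfloor+1$. ∎

### B.8 Proof of Lemma 4.3

If $m>2n$, then $N\ge m=w_{\min}$ by [11, 14]. Otherwise, Lemma 4.2 and $m\ge n+2$ give $2N\ge3(n+1)$. We use two published results valid in this range.

- A piecewise linear map $F$ from a compact $n$-polyhedron to $\mathbb R^N$ is uniformly approximable by embeddings if and only if the map $(F(x)-F(y))/|F(x)-F(y)|$ on $\{F(x)\ne F(y)\}$ extends, after an odd homotopy, to an odd map $\{x\ne y\}\to S^{N-1}$. See [19] and [1, Theorem 2.4(a)].
- For a map from a compact smooth $n$-manifold, approximability by topological embeddings and by smooth embeddings are equivalent. See [8] and [1, §1.2].

Let $f:\mathcal K\to\mathbb R^m$ be piecewise linear. The set $\{f(x)\ne f(y)\}$ is the complement of an invariant subpolyhedron. It therefore equivariantly deformation retracts onto a compact subset, which lies in some $D_\eta$. So (E) verifies the first criterion for $F=(f,0)$, and $F$ is approximable by smooth embeddings.

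Each such embedding is the linear inclusion followed by a diffeomorphism of $\mathbb R^N$ [17, Theorem C]. Piecewise linear maps are dense, so the characterization of $w_{\min}$ in [14, Theorem 2.2] gives $N\ge w_{\min}$. ∎

### B.9 Proof of Theorem 2.3

Under either hypothesis, (E) fails by Lemmas 4.2 and 4.3 and the bound $w_{\min}\le n+m$. Take $h,\delta,\rho$ from Lemma 4.1, with $\delta<1/2$.

Given $s$, apply Lemma 3.3 with $R=1$. It gives a $C$-Lipschitz map $f$ on a cube of side at most $Cs^{2/n}$. Suppose that (1) approximates $f$ with error less than $\delta$, with $\operatorname{size}(\alpha)\le s$ and $\operatorname{size}(\beta)\le s_0$. Then $\Phi\circ\alpha$ is a $\rho$-map on a copy of $\mathcal K$ carrying $h$, contrary to Lemma 4.1.

Rescaling as in Section 3.2 gives a 1-Lipschitz target on $\mathcal K$ for which every such approximation has error at least $c\,s^{-2/n}$. This proves the theorem. ∎
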